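\documentclass[11pt]{article}

\title{\Large\bf A sharp entropy condition for logarithmic maps at barycenters in geodesic spaces with lower bounded curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\curv}{\mathrm{curv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\maketitle

\begin{abstract}
Let $x^*$ be a barycenter of a measure $\mu\in\mathcal P_2(M)$, where $M$ is a Polish geodesic space with a lower curvature bound in the sense of Alexandrov. We prove that if the covering numbers $N(r)$ of the support of $\mu$ satisfy
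\[\int_0^1\frac{\mathrm dr}{r^3N(r)^2}=+\infty,\]
then, off a $\mu$-null set, the logarithmic map at $x^*$ is uniquely defined, is Borel, and takes its values in a Hilbert subcone of the tangent cone. This condition is optimal. For every non-increasing $N\ge1$ making the integral finite, we construct a compact non-negatively curved example, whose support has covering numbers $O(N)$, in which all three conclusions fail. In the same examples, Jensen's inequality fails for a bounded, upper semicontinuous and geodesically affine function. The positive result comes from a bound on a Wolff energy, obtained by a symmetrization borrowed from the theory of analytic capacity.
\end{abstract}

\section{Introduction}

In a linear space, Jensen's inequality is proved by integrating a supporting affine function. \citet{Par20} carried this argument over to geodesic spaces with lower bounded curvature, of any dimension, by lifting the measure to the tangent cone at its barycenter. This paper determines how large the support of the measure can be before the lift loses its usual properties. We begin with the main notions and leave further details to Section \ref{sec:prelim}.

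Let $(M,d)$ be a Polish geodesic space with curvature bounded below, in the sense of Alexandrov. We write $\mu\in\mathcal P_2(M)$ if $\mu$ is a Borel probability measure for which
\[\mathcal V_\mu(y):=\int_Md^2(y,x)\dd\mu(x)\]
is finite. A barycenter of $\mu$ is a minimizer $x^*$ of $\mathcal V_\mu$, and the minimum is denoted $\mathcal V_\mu^*$. A logarithmic map $\log_{x^*}:M\to T_{x^*}M$ assigns to each $x$ the initial velocity of some geodesic $[0,1]\to M$ from $x^*$ to $x$. A function $f:M\to\R$ is $\alpha$-convex if $f(\gamma(t))-\frac\alpha2d^2(\gamma(0),\gamma(t))$ is convex in $t$ along every geodesic $\gamma$. It is affine if $f$ and $-f$ are both $0$-convex.

The theorem of \citet{Par20} is the inequality
\begin{equation}\label{eq:jensen}
f(x^*)\le\int_Mf\dd\mu-\frac\alpha2\mathcal V^*_\mu,
\end{equation}
valid for $\alpha$-convex functions that are positive or integrable, and locally Lipschitz at $x^*$. Its proof uses two weak properties of the logarithmic map. The map can be chosen measurable for the $\sigma$-algebra generated by balls, and $\langle\log_{x^*}(\cdot),u\rangle$ has mean zero for each tangent vector $u$. On a Riemannian manifold, the following stronger properties hold.
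\begin{itemize}
\item[(B)] Some logarithmic map at $x^*$ is Borel on a Borel set of full $\mu$-measure.
\item[(H)] Some logarithmic map at $x^*$ sends $\mu$-almost every point into a fixed subcone of $T_{x^*}M$ isometric to a Hilbert space.
\item[(U)] For $\mu$-almost every $x$, there is only one geodesic $[0,1]\to M$ from $x^*$ to $x$.
\end{itemize}

Property (B) is what allows one to push $\mu$ forward to a Borel measure on the tangent cone. It holds when the cone is separable, and the separability of tangent cones was raised as a question by \citet{Oht12} and by \citet[Remark 6]{LPRS}. Property (H) goes back to \citet{Oht12} and \citet{Yok12}, the latter working under a separability assumption. Without that assumption, \citet{Gou20} showed that the support of the lifted measure lies in a Hilbert subcone, but this support may fail to carry the measure. \citet{LPRS} use (H) in their study of empirical barycenters. Property (U) is a metric counterpart of the result of \citet{LeBar14} on the cut locus of a Fr\'echet mean.

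We show that the three properties have one and the same threshold. Let $\mathcal N(F,r)$ be the least number of sets of diameter at most $r$ needed to cover a set $F$.

\begin{thm}\label{thm:main}
Let $N:(0,1]\to[1,+\infty)$ be non-increasing, and set
\[I(N):=\int_0^1\frac{\mathrm dr}{r^3N(r)^2}.\]
\begin{enumerate}[label=\rm(\arabic*)]
\item Suppose $I(N)=+\infty$. Let $M$ be a Polish geodesic space with lower bounded curvature, and let $\mu\in\mathcal P_2(M)$ satisfy $\mathcal N(\supp\mu,r)=O(N(r))$ as $r\to0$. Then {\rm(B)}, {\rm(H)} and {\rm(U)} hold at every barycenter of $\mu$.
\item Suppose $I(N)<+\infty$. Then there are a compact geodesic space $M$ with $\curv(M)\ge0$, and a measure $\mu\in\mathcal P_2(M)$ with $\mathcal N(\supp\mu,r)=O(N(r))$ and a unique barycenter $x^*$, such that {\rm(B)}, {\rm(H)} and {\rm(U)} all fail. Moreover, there is an upper semicontinuous affine function $f:M\to[0,1]$ with
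\[f(x^*)=1\quad\mbox{and}\quad f=0\ \mbox{ on }\supp\mu.\]
\end{enumerate}
\end{thm}

For example, if $N(r)$ is of order $r^{-1}\log^\beta(1/r)$ near $0$, the three properties are guaranteed exactly when $\beta\le1/2$. No assumption is made on the size of $M$ itself.

The first part follows from a statement about arbitrary measures. Writing $B(x,r)$ for closed balls, define the Wolff energy of a finite Borel measure $\nu$ by
\[\mathcal E(\nu):=\int_M\int_0^1\Big(\frac{\nu(B(x,r))}{r}\Big)^2\frac{\mathrm dr}{r}\dd\nu(x).\]

\begin{thm}\label{thm:energy}
Let $M$ be a Polish geodesic space with lower bounded curvature, and let $x^*$ be a barycenter of $\mu\in\mathcal P_2(M)$. Then there are a logarithmic map at $x^*$ and a Borel set $M_{\rm reg}\subset M$ with the following properties.
\begin{enumerate}[label=\rm(\arabic*)]
\item On $M_{\rm reg}$, the map $\log_{x^*}$ is Borel with values in a separable Hilbert subcone, and $\mu$-almost every point is connected to $x^*$ by a unique geodesic.
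\item The complement of $M_{\rm reg}$ is a countable union of Borel sets $E$ with $\mathcal E(\mu|_E)<+\infty$.
\end{enumerate}
In particular, {\rm(B)}, {\rm(H)} and {\rm(U)} hold if $\mu$ is concentrated on a Borel set that is $\sigma$-finite for the Hausdorff measure $\mathcal H^1$.
\end{thm}

Statistical results often assume that geodesics issuing from the barycenter can be extended \citep{LPRS}. Extendibility beyond the far endpoint raises the critical dimension from one to two.

\begin{thm}\label{thm:ext}
In the setting of Theorem \ref{thm:energy}, suppose that $\mu$-almost every $x\ne x^*$ is an interior point of a geodesic issuing from $x^*$. If $\mu$ is concentrated on a Borel set $F$ with $\mathcal H^2(F)=0$, then {\rm(B)} and {\rm(H)} hold. Both may fail if one only assumes $\mathcal H^2(F)<+\infty$, even when $M$ is compact and $\curv(M)\ge0$.
\end{thm}

Two comments are in order. The first concerns Jensen's inequality. On a compact convex subset of a locally convex space, a semicontinuous affine function satisfies \eqref{eq:jensen} with equality, for $\alpha=0$ and the linear barycenter \citep[see][]{Alf71}. Theorem \ref{thm:main} shows that this is no longer true in compact spaces of non-negative curvature. So the Lipschitz assumption of \citet{Par20} cannot be removed, or replaced by upper semicontinuity, even for bounded affine functions. For comparison, we record that semicontinuity in the other direction is enough.

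\begin{prop}\label{prop:lsc}
In the setting of Theorem \ref{thm:energy}, inequality \eqref{eq:jensen} holds for every Borel $\alpha$-convex function $f:M\to\R$ that is non-negative or $\mu$-integrable, and lower semicontinuous at $x^*$.
\end{prop}

This is only a complement: for lower semicontinuous functions, \citet{HLZ24} derive \eqref{eq:jensen} from the existence of a gradient flow, a question treated under lower curvature bounds by \citet{Sav07}.

The second comment concerns two statements in the literature. The spaces of Theorem \ref{thm:main} are compact and have a non-separable tangent cone, contrary to a side remark in \citet[Section 2.3]{Par20}. They also show that Theorem 7(3) in the arXiv version of \citet{LPRS}, which asserts (H) in general, needs an additional hypothesis. The theorem of \citet{Par20} is not affected, because the mean zero property does not depend on (H); see Lemma \ref{lem:mean}.

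Here is the idea behind Theorem \ref{thm:energy}. Suppose that nearby points are reached from $x^*$ in well separated directions. Minimality of $x^*$ then forces $d^2(x^*,\cdot)$ to lie well below its first order expansion at each of these points. We add up these defects over all scales, and bound the sum with the identity of \citet{Mel95} relating the Cauchy kernel to Menger curvature. The comparison of Menger curvature with the energy $\mathcal E$ is due to \citet{Mat96}. The condition $I(N)=+\infty$ has the same form as the one characterizing planar Cantor sets of zero analytic capacity \citep{MTV03}. Our examples are subsets of spaces of persistence diagrams, whose curvature was studied by \citet{TMMH14} and \citet{CGGM}. To reach the exact threshold, we take diagrams over an infinite product of convex surfaces, with one factor for each scale.

Section \ref{sec:prelim} collects the tools we need. Theorems \ref{thm:energy}, \ref{thm:main} and \ref{thm:ext} are proved in Sections \ref{sec:energy}, \ref{sec:main} and \ref{sec:ext} respectively. Appendix \ref{sec:app} contains the proofs of the preliminary lemmas and of Proposition \ref{prop:lsc}.

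\section{Preliminaries}\label{sec:prelim}

We follow the conventions of \citet{Par20}, and refer to \citet{AKP} for Alexandrov geometry. Geodesics are shortest paths with constant speed, defined on $[0,1]$ unless stated otherwise.

\subsection{Comparison inequalities and tangent cones}

Let $M$ be a complete geodesic space with lower bounded curvature. The tangent cone $T_pM$ is the Euclidean cone over the completed space of directions at $p$. We write $\|u-v\|$ for its metric, $\|u\|$ for the distance to the tip, and
\[2\langle u,v\rangle:=\|u\|^2+\|v\|^2-\|u-v\|^2.\]
A geodesic $\gamma$ issuing from $p$ has a velocity $\dot\gamma\in T_pM$, and $\|\dot\gamma-\dot\sigma\|=\lim_{t\to0}d(\gamma(t),\sigma(t))/t$. Multiples of velocities are dense in $T_pM$. Two geodesics with the same velocity coincide. Geodesics do not branch, so a proper subsegment of a geodesic is the only shortest path between its endpoints.

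We use four known results.
\begin{enumerate}[label=\rm(F\arabic*)]
\item\label{F1} \citep[Lemma 5]{ZhaSra16} If $\curv(M)\ge-1$, and $u,v\in T_pM$ are the velocities of geodesics ending at $y$ and $z$, then
\[d^2(y,z)\le\|v\|^2-2\langle u,v\rangle+(1+\|v\|)\|u\|^2.\]
The reference has the smaller coefficient $\|v\|\coth\|v\|$ in place of $1+\|v\|$.
\item\label{F2} \citep[Proposition 3.2]{LanSch97} For all $u_1,\dots,u_n\in T_pM$, we have $\sum_{i,j}\langle u_i,u_j\rangle\ge0$.
\item\label{F3} \citep{AKP} Each $u\in T_pM$ has a polar vector $u^\circ$ with $\|u^\circ\|\le\|u\|$ and $\langle u,w\rangle+\langle u^\circ,w\rangle\ge0$ for all $w\in T_pM$. Call $u,u'$ opposite if $\|u'\|=\|u\|$ and $\langle u,u'\rangle=-\|u\|^2$. The vectors admitting an opposite form a subcone $\mathrm{Lin}_p$ isometric to a Hilbert space.
\item\label{F4} \citep{LebPet10} A complete geodesic space has non-negative curvature if and only if, for all points $p,x,y,z$,
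\[d^2(x,y)+d^2(y,z)+d^2(z,x)\le3\big(d^2(p,x)+d^2(p,y)+d^2(p,z)\big).\]
\end{enumerate}

We need an integral form of \ref{F2} which asks for no measurability of the vectors.

\begin{lem}\label{lem:ls}
Let $\nu$ be a finite Borel measure on a separable metric space $E$. Let $w\in T_pM$, and let $(u_y)_{y\in E}$ be any family in $T_pM$. Suppose that, for all $y,z\in E$,
\[\langle w,u_y\rangle\le\varphi(y)\quad\mbox{and}\quad\langle u_y,u_z\rangle\le\psi(y,z),\]
where $\varphi$, $\psi$ and $y\mapsto\psi(y,y)$ are Borel and integrable. Then
\[\|w\|^2+2\int\varphi\dd\nu+\iint\psi\dd\nu\dd\nu\ge0.\]
\end{lem}

\subsection{Logarithmic map at a barycenter}\label{sub:log}

Suppose in addition that $M$ is Polish, and let $x^*$ be a barycenter of $\mu\in\mathcal P_2(M)$. Our positive results are invariant under rescaling of the metric, so in proving them we assume $\curv(M)\ge-1$.

One can choose geodesics $\gamma_x$ from $x^*$ to $x$ so that $x\mapsto\gamma_x$ is Borel for the uniform metric, and the same is true for any other base point \citep{Oht12,Par20}. We fix such a Borel family and write
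\[v_x:=\log_{x^*}(x)=\dot\gamma_x,\qquad|x|:=d(x^*,x)=\|v_x\|.\]
The functions $(x,y)\mapsto\|v_x-v_y\|$ and $x\mapsto\|v_x-u\|$, for $u\in T_{x^*}M$, are pointwise limits of Borel functions, hence Borel.

The next lemma is the mean zero property used by \citet{Par20}.

\begin{lem}\label{lem:mean}
For every Borel family $(\gamma_x)$ as above and every $u\in T_{x^*}M$,
\[\int_M\langle v_x,u\rangle\dd\mu(x)=0.\]
\end{lem}

Define
\[K:=\big\{u\in T_{x^*}M:\ \mu\{y:\|v_y-u\|<r\}>0\mbox{ for all }r>0\big\},\]
and let $M_{\rm reg}:=\{x:v_x\in K\}$. Then $M\setminus M_{\rm reg}=\bigcup_{n\ge1}S_n$, where
\begin{equation}\label{eq:Sn}
S_n:=\big\{x:\ |x|\le n\mbox{ and }\|v_x-v_y\|\ge1/n\mbox{ for $\mu$-almost every }y\big\}.
\end{equation}
These sets are Borel by Fubini's theorem.

\begin{lem}\label{lem:reg}
The set $K$ is separable and contained in $\mathrm{Lin}_{x^*}$. The map $x\mapsto v_x$ is Borel on $M_{\rm reg}$. For $\mu$-almost every $x\in M_{\rm reg}$, the only geodesic from $x^*$ to $x$ is $\gamma_x$.
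\end{lem}

The inclusion $K\subset\mathrm{Lin}_{x^*}$ is the theorem of \citet{Gou20}.

\subsection{Spaces of diagrams}

Call $(X,h)$ an admissible pair if the following conditions hold.
\begin{itemize}
\item $X$ is a compact geodesic space with $\curv(X)\ge0$.
\item $h:X\to\R_+$ is continuous and affine, and $A:=h^{-1}(0)$ is non-empty.
\item The function $\rho:=d(\cdot,A)$ satisfies $\rho\le C_0h$ for some constant $C_0$.
\end{itemize}

A diagram $\sigma$ is a finite or countable multiset of points of $X\setminus A$. We denote the empty diagram by $\emptyset$, and set
\[L(\sigma):=\sum_{z\in\sigma}h(z),\qquad\mathcal D(X,h):=\{\sigma:\ L(\sigma)\le\max h\}.\]
A labelling of $\sigma$ is a countable family $(z_i)$ in $X$ whose terms outside $A$ form $\sigma$, with multiplicities. A matching of $\sigma$ and $\tau$ is a pair of labellings $(z_i)$, $(z_i')$ with the same index set, and its cost is $\sum_id^2(z_i,z_i')$. The infimum of the costs is denoted $d^2(\sigma,\tau)$. This defines the usual $2$-Wasserstein metric on diagrams \citep[Section 2]{CGGM}. Note that
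\[d^2(\emptyset,\sigma)=\sum_{z\in\sigma}\rho(z)^2,\]
and that $z\mapsto\{z\}$ is $1$-Lipschitz on $X\setminus A$.

\begin{lem}\label{lem:diag}
If $(X,h)$ is admissible, then $\mathcal D(X,h)$ is a compact geodesic space of non-negative curvature, on which $L$ is lower semicontinuous and affine.
\end{lem}

For the space of all diagrams, the existence of geodesics and the curvature bound are due to \citet{TMMH14} and \citet{CGGM}.

\section{Proof of Theorem \ref{thm:energy}}\label{sec:energy}

We use the notation of Section \ref{sub:log}. Statement (1) follows from Lemma \ref{lem:reg}, by taking the closed linear span of $K$ in $\mathrm{Lin}_{x^*}$. To prove (2), fix $n\ge1$ and put
\[\Lambda:=n+1,\qquad r_0:=\frac1{n\sqrt{2\Lambda}}<1,\qquad m_1:=\int_M(1+|y|)\dd\mu(y),\qquad C:=16n^6m_1.\]
Since $M$ is separable, it is enough to show that $\mathcal E(\mu|_E)<+\infty$ for every Borel set $E\subset S_n$ of diameter at most $r_0$.

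\subsection{The first order defect}

For $x\in S_n$ and $y\in M$, define
\[P(x,y):=\sup_{t\in[0,1)}\frac{d^2(\gamma_x(t),y)-(1-t)^2|x|^2-\Lambda d^2(x,y)}{1-t}.\]
This function is Borel, since the supremum can be restricted to rational $t$. It serves as a measurable substitute for the derivative of $d^2(x^*,\cdot)$ at $x$ towards $y$.

Let $w_x\in T_xM$ be the velocity of the reversed geodesic $t\mapsto\gamma_x(1-t)$. Let $\xi_{xy}\in T_xM$ be the velocity of any geodesic from $x$ to $y$. Applying \ref{F1} at $x$, with $v=(1-t)w_x$ and $u=\xi_{xy}$, gives
\begin{equation}\label{eq:P}
P(x,y)\le-2\langle w_x,\xi_{xy}\rangle.
\end{equation}
Taking $t=0$ in the supremum shows that the defect
\[\Delta(x,y):=|x|^2+P(x,y)+\Lambda d^2(x,y)-|y|^2\]
is non-negative. Because $x^*$ is a barycenter, the defect is rarely small.

\begin{lem}\label{lem:weak}
For all $x\in S_n$ and $s>0$,
\[\mu\{y\in B(x,r_0):\ \Delta(x,y)\le s\}\le Cs.\]
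\end{lem}

\begin{proof}
Put $t:=4n^2s$. If $t\ge1$, then $Cs\ge1$ and there is nothing to prove. So assume $t<1$, and let
\[G(y):=|y|^2-2t\langle v_x,v_y\rangle+(1+|y|)t^2|x|^2-d^2(\gamma_x(t),y).\]
By \ref{F1} at $x^*$, we have $G\ge0$. By Lemma \ref{lem:mean} and the inequality $\mathcal V_\mu(\gamma_x(t))\ge\mathcal V^*_\mu$,
\begin{equation}\label{eq:intG}
\int_MG\dd\mu\le m_1n^2t^2.
\end{equation}
On the other hand, the definitions of $P$ and $\Delta$ give
\begin{align*}
d^2(\gamma_x(t),y)&\le(1-t)P(x,y)+(1-t)^2|x|^2+\Lambda d^2(x,y)\\
&=(1-t)\Delta(x,y)+(1-t)|y|^2-t(1-t)|x|^2+t\Lambda d^2(x,y).
\end{align*}
It follows that
\[G(y)\ge t\big(\|v_x-v_y\|^2-\Lambda d^2(x,y)\big)-\Delta(x,y).\]
By \eqref{eq:Sn} and the choice of $r_0$, almost every $y\in B(x,r_0)$ with $\Delta(x,y)\le s$ therefore satisfies $G(y)\ge t/(2n^2)-s=s$. By \eqref{eq:intG}, the measure of this set is at most $m_1n^2t^2/s=Cs$.
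\end{proof}

As a consequence, for $x\in S_n$ and every Borel set $F\subset B(x,r_0)$,
\begin{equation}\label{eq:quad}
\int_F\Delta(x,y)\dd\mu(y)\ge\int_0^\infty(\mu(F)-Cs)_+\dd s=\frac{\mu(F)^2}{2C}.
\end{equation}

\subsection{Summation over scales}

Let $E\subset S_n$ be a Borel set of diameter at most $r_0$, and let $\nu:=\mu|_E$. Integrals in $x,y,z$ below are taken with respect to $\nu$. The functions $P$ and $\Delta$ are bounded on $E\times E$, by \eqref{eq:P} and $\Delta\ge0$. For $\e>0$, introduce
\[k(x,y):=\frac1{d^2(x,y)+\e^2}=\int_{d(x,y)}^\infty\frac{2r\dd r}{(r^2+\e^2)^2},\]
and the finite quantity
\[W_\e:=\iiint\min\{k(x,y),k(x,z)\}=\int\!\!\int_0^\infty\nu(B(x,r))^2\frac{2r\dd r}{(r^2+\e^2)^2}\dd\nu(x).\]
Applying \eqref{eq:quad} to $F=E\cap B(x,r)$ and integrating, we get $\iint k\Delta\ge W_\e/(2C)$. Since $k$ is symmetric, the term $|x|^2-|y|^2$ of $\Delta$ contributes nothing to this integral. Since also $kd^2\le1$,
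\begin{equation}\label{eq:lower}
\frac{W_\e}{2C}\le\Lambda+\iint kP.
\end{equation}

We now bound the last integral. For $x,y,z\in E$, write
\[a:=1/k(y,z),\qquad b:=1/k(x,z),\qquad c:=1/k(x,y).\]
Apply \ref{F1} at $x$ to $\xi_{xy}$ and $\xi_{xz}$, with $u$ the shorter of the two. Both have norm at most $1$, so
\begin{align*}
2\langle\xi_{xy},\xi_{xz}\rangle&\le d^2(x,y)+d^2(x,z)-d^2(y,z)+\min\{d^2(x,y),d^2(x,z)\}\\
&\le b+c-a+\min\{b,c\}.
\end{align*}
Hence, for fixed $x$, the vectors $u_y:=k(x,y)\xi_{xy}$ satisfy
\[\langle u_y,u_z\rangle\le\psi_x(y,z):=\frac12\Big(\frac{b+c-a}{bc}+\frac1{\max\{b,c\}}\Big).\]
Let $\theta>0$. By \eqref{eq:P}, we also have $2\langle\theta w_x,u_y\rangle\le-\theta k(x,y)P(x,y)$. We apply Lemma \ref{lem:ls} in $T_xM$ with $w=\theta w_x$, integrate in $x$ and divide by $\theta$. This gives
\begin{equation}\label{eq:upper}
\iint kP\le\theta n^2+\frac1\theta\iiint\psi_x(y,z).
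\end{equation}

The first term of $\psi_x$ is too singular to be estimated pointwise, but it cancels under cyclic permutation of $x,y,z$. Indeed, Melnikov's identity reads here
\[\frac{b+c-a}{bc}+\frac{c+a-b}{ca}+\frac{a+b-c}{ab}=\frac{4bc-(b+c-a)^2}{abc}\le\frac4a.\]
The left-hand side is symmetric in $a,b,c$, so it is also at most $4/\max\{b,c\}$. Since $1/\max\{b,c\}=\min\{k(x,y),k(x,z)\}$, we conclude that
\[\iiint\psi_x(y,z)\le\frac12\Big(\frac43+1\Big)W_\e=\frac76W_\e.\]
Combining this with \eqref{eq:lower} and \eqref{eq:upper}, for $\theta=7C$, yields
\[W_\e\le3C(\Lambda+7Cn^2).\]
Letting $\e\to0$, monotone convergence gives $\mathcal E(\nu)<+\infty$. This proves (2).

\subsection{Sets of finite length}

For the last assertion of the theorem, it suffices to show that $\nu(F)=0$ whenever $\mathcal E(\nu)<+\infty$ and $F$ is a Borel set with $\mathcal H^1(F)<+\infty$.

For $\nu$-almost every $x$, the inner integral in $\mathcal E(\nu)$ is finite. Its part over $[r,2r]$ is at least $\frac38(\nu(B(x,r))/r)^2$, so $\nu(B(x,r))/r\to0$. Given $\e>0$, the sets
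\[F_j:=\{x\in F:\ \nu(B(x,r))\le\e r\mbox{ for all }r\le1/j\}\]
thus increase to $F$, up to a $\nu$-null set. A set of diameter $r\le1/j$ meeting $F_j$ has outer $\nu$-measure at most $\e r$. Therefore $F_j$ has outer $\nu$-measure at most $\e\mathcal H^1(F)$. We conclude by letting $j\to\infty$ and then $\e\to0$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{The divergent case}

Let $E$ be one of the sets in Theorem \ref{thm:energy}(2), and let $\nu:=\mu|_E$. For small $r$, partition $\supp\mu$ into $\mathcal N(\supp\mu,r)$ Borel sets $F_i$ of diameter at most $r$. By H\"older's inequality,
\[\int\nu(B(x,r))^2\dd\nu(x)\ge\sum_i\nu(F_i)^3\ge\frac{\mu(E)^3}{\mathcal N(\supp\mu,r)^2}.\]
If $I(N)=+\infty$, the finiteness of $\mathcal E(\nu)$ forces $\mu(E)=0$. Hence $\mu(M_{\rm reg})=1$, which proves (1). The rest of the section is devoted to (2).

\subsection{Measures whose barycenter is the empty diagram}

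For an admissible pair $(X,h)$, let $\Pi(x)$ be the compact set of points of $A$ nearest to $x$. The saving obtained by matching $z$ with $x$, rather than sending both to $A$, is
\[\mathrm{sav}(z,x):=\big(\rho(z)^2+\rho(x)^2-d^2(z,x)\big)_+.\]

\begin{lem}\label{lem:empty}
Let $(X,h)$ be admissible. Let $\nu$ be a non-atomic probability measure on $X$ whose support $T$ is disjoint from $A$. Suppose that
\begin{enumerate}[label=\rm(\alph*)]
\item the sets $\Pi(x)$, $x\in T$, are pairwise disjoint;
\item $\int\mathrm{sav}(z,x)\dd\nu(x)\le\frac12\rho(z)^2$ for all $z\in X$.
\end{enumerate}
Let $M:=\mathcal D(X,h)$, and let $\mu$ be the image of $\nu$ under $x\mapsto\{x\}$. Then $\emptyset$ is the unique barycenter of $\mu$, the cone $T_\emptyset M$ is not separable, and {\rm(B)} and {\rm(H)} fail.
\end{lem}

\begin{proof}
A matching of $\sigma$ and $\{x\}$ pairs at most one point of $\sigma$ with $x$, and all the others with points of $A$. Therefore
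\[d^2(\sigma,\{x\})\ge d^2(\emptyset,\sigma)+\rho(x)^2-\sum_{z\in\sigma}\mathrm{sav}(z,x).\]
Integrating and using (b), we obtain $\mathcal V_\mu(\sigma)\ge\mathcal V_\mu(\emptyset)+\frac12d^2(\emptyset,\sigma)$. So $\emptyset$ is the unique barycenter.

Sending all points to $A$ shows that $d^2(\sigma,\tau)\le d^2(\emptyset,\sigma)+d^2(\emptyset,\tau)$. Thus $\langle u,v\rangle\ge0$ for all $u,v\in T_\emptyset M$, as observed by \citet{CGGM}. No non-zero vector has an opposite, so the only Hilbert subcone is the tip. Hence (H) fails.

Next, let $\Gamma$ be any geodesic from $\emptyset$ to $\{x\}$, with $x\in T$, and let $\sigma:=\Gamma(t)$ with $0<t<1$. We have $d(\sigma,\{x\})<\rho(x)$. So an optimal matching, which exists by the proof of Lemma \ref{lem:diag}, pairs $x$ with some $z\in\sigma$. Then
\[\rho(x)=d(\emptyset,\sigma)+d(\sigma,\{x\})\ge\rho(z)+d(z,x)\ge\rho(x).\]
Equality forces $\sigma=\{z\}$ and $\Pi(z)\subset\Pi(x)$. In particular, $z$ lies within distance $t\rho(x)$ of $\Pi(x)$.

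Let $\Gamma'$ be a geodesic from $\emptyset$ to $\{x'\}$, with $x'\in T\setminus\{x\}$, and write $\Gamma'(t)=\{z'\}$. By (a), $d(z,z')$ stays bounded away from $0$ as $t\to0$. So for small $t$ it is optimal to send both points to $A$, and
\[d^2(\Gamma(t),\Gamma'(t))=t^2\big(\rho(x)^2+\rho(x')^2\big).\]
Thus every logarithmic map sends the uncountable set $\supp\mu$ injectively onto a set of pairwise orthogonal vectors, of norm at least $\min_T\rho>0$. It follows that $T_\emptyset M$ is not separable, and that every subset of $\supp\mu$ is the trace on $\supp\mu$ of the preimage of a closed set. A Borel set of full measure meets $\supp\mu$ in an uncountable Borel set, and such a set has non-Borel subsets. Hence (B) fails.
\end{proof}

\subsection{A convex surface}

By Lemma \ref{lem:weak}, a support of dimension close to one requires defects much larger than squared distances. We produce them by placing points on the two sides of a cut locus.

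\begin{lem}\label{lem:Z}
There are a compact geodesic space $Z$ with $\curv(Z)\ge0$, a continuous convex function $g:Z\to\R_+$ with non-empty zero set $Z_0$, and a point $o\in Z$, such that $d(\cdot,Z_0)\le g$ and $o$ has two distinct nearest points $b^+,b^-$ in $Z_0$.
\end{lem}

\begin{proof}
Let $\Sigma\subset\R^3$ be the graph $w=\max\{0,-u,-v\}$, with its length metric. It is the boundary of a convex cone with three faces, whose inner normals are $(0,0,1)$, $(1,0,1)$ and $(0,1,1)$. Intrinsically, it is a flat cone of total angle less than $2\pi$. So $\curv(\Sigma)\ge0$, and no geodesic has the vertex as an interior point.

Let $J\subset\R^2$ be the segment from $(1,2)$ to $(2,1)$, let $Z_0:=J\times\{0\}$, and set
\[g(u,v,w):=\sqrt2\,\big(w+\mathrm{dist}_{\R^2}((u,v),J)\big).\]
On $\Sigma$, this function is non-negative and proper, with zero set $Z_0$. Lifting a planar segment to $\Sigma$ multiplies its length by at most $\sqrt2$, so $d(\cdot,Z_0)\le g$.

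Convexity of $g$ is a version of Liberman's lemma. The function $g/\sqrt2$ is a supremum of affine functions on $\R^3$ with gradients $(\zeta,1)$, where $\zeta\in\R^2$ has norm at most $1$. These gradients have non-negative scalar products with the three inner normals. A geodesic of $\Sigma$ is a polygonal line. When it crosses an edge, its velocity jumps by a positive multiple of the sum of the two adjacent unit inner normals. So each of the affine functions is convex along geodesics, and hence so is $g$.

Let $o:=(-1,-1,1)$. The reflection exchanging $u$ and $v$ fixes $o$ and preserves $Z_0$. If $o$ had a unique nearest point in $Z_0$, it would thus be $(3/2,3/2,0)$. A geodesic from that point to $o$ would start perpendicularly to $Z_0$, and so would follow the line $u=v$ in the face $w=0$. It could leave this face only through the vertex, which is impossible. So $o$ has at least two nearest points.

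Finally, take $Z:=\{g\le g(o)\}\subset\Sigma$. This set is compact and contains every geodesic between two of its points.
\end{proof}

Put $D:=d(o,Z_0)$ and $\beta:=d(b^+,b^-)/2$. Let $\omega^\pm$ be geodesics from $o$ to $b^\pm$. Then $d(\omega^\pm(t),Z_0)=(1-t)D$. For $b\in Z_0$, the curvature bound gives
\[d^2(b,\omega^\pm(t))\ge(1-t)d^2(b,o)+td^2(b,b^\pm)-t(1-t)D^2.\]
Since $d(b,o)\ge D$, we get
\begin{equation}\label{eq:kink}
d^2(b,\omega^\pm(t))-d^2(\omega^\pm(t),Z_0)\ge t\,d^2(b,b^\pm).
\end{equation}
This lower bound is linear in $t$, although $d(\omega^+(t),\omega^-(t))\le2Dt$.

\subsection{Choice of scales}

Assume $I(N)<+\infty$, so that $N(r)\to+\infty$ as $r\to0$. For $k\ge1$, let
\[r_k:=\inf\{r\in(0,1]:N(r)\le2^k\},\]
with $r_k:=1$ if the set is empty. Then $r_k>0$ and $r_k\downarrow0$. Moreover, $N(r)>2^k$ for $r<r_k$, and $N(r)\le2^k$ for $r_k<r\le1$. Hence
\[\sum_{k\ge1}4^{-k}(r_k^{-2}-1)=2\int_0^1\sum_{k:\,r_k<r}4^{-k}\,\frac{\mathrm dr}{r^3}\le\frac83I(N)<+\infty.\]
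Set $\ell_k:=\min_{1\le j\le k}(2/3)^{k-j}r_j$. Then $\ell_k\le r_k$, $\ell_{k+1}\le\frac23\ell_k$, and
\[\sum_{k\ge1}4^{-k}\ell_k^{-2}\le\sum_{j\ge1}4^{-j}r_j^{-2}\sum_{i\ge0}(9/16)^i<+\infty.\]
Let $\eta:=\min\{1/4,1/(3D)\}$, let $c_0:=1$, and for $k\ge1$ define
\[c_k:=2^{-k}/\ell_k,\qquad t_k:=\eta\,2^k\ell_k^2.\]
Since $\ell_k\le(2/3)^{k-1}$, we have $0<t_k\le1/2$. The properties we need are
\begin{equation}\label{eq:scales}
\sum_{k\ge0}c_k^2<+\infty,\qquad c_kt_k=\eta\,\ell_k,\qquad c_k^2t_k=\eta\,2^{-k}.
\end{equation}

\subsection{The example}

\paragraph{The admissible pair.} Let $Y$ be the set of sequences $y=(y_k)_{k\ge0}$ in $Z$, with the metric
\[d^2(y,y'):=\sum_{k\ge0}c_k^2\,d^2(y_k,y_k').\]
It is compact by \eqref{eq:scales}. It is a geodesic space whose geodesics are the sequences of geodesics of $Z$, and $\curv(Y)\ge0$ by \ref{F4}. The function
\[\bar g(y):=\Big(\sum_{k\ge0}c_k^2\,g(y_k)^2\Big)^{1/2}\]
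is continuous, and it is convex by Minkowski's inequality. Let $H:=\max\bar g>0$, and
\[X':=\{(\lambda,y)\in[0,H]\times Y:\ \bar g(y)\le\lambda\},\qquad A':=\{(0,y):\ y_k\in Z_0\mbox{ for all }k\}.\]
The set $X'$ is compact and convex in $[0,H]\times Y$. Let $R$ be its diameter, and fix an integer $m\ge4R^2/(\eta\beta^2)$. Define
\[X:=[0,3Rm]\times X',\qquad h(q,\lambda,y):=\lambda.\]
Then $A=[0,3Rm]\times A'$, and
\[\rho(q,\lambda,y)^2=\lambda^2+\sum_{k\ge0}c_k^2\,d^2(y_k,Z_0)\le\lambda^2+\bar g(y)^2\le2\lambda^2.\]
So $(X,h)$ is admissible. Note also that $\rho\le R$.

\paragraph{The measure.} For $i\in\{1,\dots,m\}$ and a sequence of signs $s=(s_k)_{k\ge1}$, put
\[x'_s:=\big(H,(o,\omega^{s_1}(t_1),\omega^{s_2}(t_2),\dots)\big)\in X',\qquad x_{i,s}:=(3Ri,x'_s)\in X.\]
Let $\nu$ be the law of $x_{i,s}$ when $i$ and the signs are independent and uniform. Its support $T$ is the set of all the points $x_{i,s}$.

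By \eqref{eq:kink}, the points of $\Pi(x_{i,s})$ are exactly those of the form
\begin{equation}\label{eq:feet}
\big(3Ri,0,(b,b^{s_1},b^{s_2},\dots)\big),
\end{equation}
where $b$ is a point of $Z_0$ nearest to $o$. So the points $x_{i,s}$ are distinct, $\nu$ is non-atomic, and condition (a) of Lemma \ref{lem:empty} holds.

To check condition (b), fix $z=(q,z')\in X$ and put $r:=\rho(z)$. If $\mathrm{sav}(z,x_{i,s})>0$, then $|q-3Ri|<\sqrt2R$, and this holds for at most one value of $i$. Let $a=(0,(a_k))$ be a point of $A'$ nearest to $z'$. From $d(z',x'_s)\ge|d(a,x_s')-r|$ we get
\[\mathrm{sav}(z,x_{i,s})\le\Big(2Rr-\big[d^2(a,x_s')-d^2(x'_s,A')\big]\Big)_+.\]
For each $k\ge1$, choose a sign $\bar s_k$ such that $d(a_k,b^{\bar s_k})\ge\beta$. By \eqref{eq:kink} and \eqref{eq:scales},
\[d^2(a,x_s')-d^2(x'_s,A')\ge\sum_{k\ge1}c_k^2t_k\,d^2(a_k,b^{s_k})\ge\eta\beta^2U,\qquad U:=\sum_{k:\,s_k=\bar s_k}2^{-k}.\]
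The random variable $U$ is uniform on $[0,1]$. Therefore
\[\int\mathrm{sav}(z,x)\dd\nu(x)\le\frac1m\int_0^1(2Rr-\eta\beta^2u)_+\dd u\le\frac{2R^2r^2}{m\eta\beta^2}\le\frac{r^2}2,\]
which is (b).

\paragraph{Conclusion.} Let $M$ and $\mu$ be as in Lemma \ref{lem:empty}. Then $x^*=\emptyset$ is the unique barycenter, and (B) and (H) fail.

By \eqref{eq:feet}, each $x\in T$ has at least two nearest points in $A$. A geodesic $\gamma$ of $X$ from one of them to $x$ gives a geodesic of $M$ from $\emptyset$ to $\{x\}$, equal to $\{\gamma(t)\}$ for $t>0$. Different nearest points give different geodesics. So uniqueness fails at every point of $\supp\mu$, and (U) fails.

The function $f:=1-L/H$ takes values in $[0,1]$. It is upper semicontinuous and affine by Lemma \ref{lem:diag}. It equals $1$ at $\emptyset$ and $0$ on $\supp\mu$.

It remains to bound the covering numbers. Given $r\in(0,1]$, let $k\ge1$ be the least integer with $r_k\le r$. Then $2^{k-1}\le N(r)$: this is clear if $k=1$, and follows from $r<r_{k-1}$ otherwise. Fixing $i,s_1,\dots,s_{k-1}$ splits $T$ into $m2^{k-1}$ sets, each of diameter at most
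\[\Big(\sum_{j\ge k}(2Dc_jt_j)^2\Big)^{1/2}\le2D\eta\sqrt{9/5}\,\ell_k\le r_k\le r.\]
Since $x\mapsto\{x\}$ is $1$-Lipschitz, $\mathcal N(\supp\mu,r)\le mN(r)$.\qed

\section{Proof of Theorem \ref{thm:ext}}\label{sec:ext}

We use the notation of Section \ref{sec:energy}. Let $x\in S_n\setminus\{x^*\}$ be an interior point of a geodesic from $x^*$ to some point $z$, and write $d(x,z)=\lambda|x|$ with $\lambda>0$. This geodesic extends $\gamma_x$, since geodesics do not branch. Let $w'\in T_xM$ be the velocity of its part from $x$ to $z$, so that $w_x$ and $w'/\lambda$ are opposite.

Let $y\in M$. Apply \ref{F2} to $w_x$, $w'/\lambda$ and $\e\xi_{xy}$, divide by $\e$ and let $\e\to0$. Together with \eqref{eq:P}, this gives
\[2\langle w',\xi_{xy}\rangle\ge-2\lambda\langle w_x,\xi_{xy}\rangle\ge\lambda P(x,y).\]
So by \ref{F1},
\[d^2(z,y)\le\lambda^2|x|^2-\lambda P(x,y)+(1+\lambda|x|)d^2(x,y).\]
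On the other hand, $(1+\lambda)|x|\le|y|+d(z,y)$, and the Cauchy--Schwarz inequality turns this into
\[(1+\lambda)|x|^2\le|y|^2+d^2(z,y)/\lambda.\]
The last two displays give $\Delta(x,y)\le(\Lambda+|x|+1/\lambda)\,d^2(x,y)$. By Lemma \ref{lem:weak}, we deduce that $\sup_{r>0}\mu(B(x,r))/r^2<+\infty$.

The sets $S_n$ contain no atom of $\mu$, so the point $x^*$ can be ignored. Thus almost every point of $F\setminus M_{\rm reg}$ belongs to one of the sets
\[F_j:=\{x\in F:\ \mu(B(x,r))\le jr^2\mbox{ for all }r>0\}.\]
A set of diameter $r$ meeting $F_j$ has outer $\mu$-measure at most $jr^2$. If $\mathcal H^2(F)=0$, each $F_j$ is therefore $\mu$-null. Hence $\mu(M_{\rm reg})=1$, and (B) and (H) hold.

For the counterexample, take $X=[0,4]^2\times[0,2]$ with $h(q,t)=t$, and let $\nu$ be uniform on $[0,4]^2\times\{1\}$. Condition (a) of Lemma \ref{lem:empty} is clear. Condition (b) holds because, for $z=(q,t)$,
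\[\int\mathrm{sav}(z,x)\dd\nu(x)\le\frac1{16}\int_{\R^2}\big(2t-|q-q'|^2\big)_+\dd q'=\frac{\pi t^2}8\le\frac{t^2}2.\]
So (B) and (H) fail. The support of $\mu$ is a Lipschitz image of a square, and has finite $\mathcal H^2$-measure. Each of its points is the midpoint of a geodesic $t\in[0,2]\mapsto\{(q,t)\}$, which equals $\emptyset$ at $t=0$.\qed

\appendix
\section{Appendix}\label{sec:app}

\subsection*{Proof of Lemma \ref{lem:ls}}

We use a sampling argument, as in \citet{Gou20}. We may assume $\nu(E)>0$. Let $Y_1,\dots,Y_n$ be independent with law $\nu/\nu(E)$. Apply \ref{F2} to $w$ and the vectors $\frac{\nu(E)}nu_{Y_i}$. This gives
\[\|w\|^2+\frac{2\nu(E)}n\sum_i\varphi(Y_i)+\frac{\nu(E)^2}{n^2}\sum_{i,j}\psi(Y_i,Y_j)\ge0.\]
Take expectations and let $n\to\infty$. The terms with $i=j$ contribute $O(1/n)$.\qed

\subsection*{Proof of Lemma \ref{lem:mean}}

The two halves of this argument appear in \citet{LPRS} and \citet{Gou20}. Let $\sigma$ be a geodesic issuing from $x^*$. By \ref{F1},
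\[0\le\mathcal V_\mu(\sigma(t))-\mathcal V^*_\mu\le-2t\int\langle v_x,\dot\sigma\rangle\dd\mu(x)+t^2\|\dot\sigma\|^2\int(1+|x|)\dd\mu(x).\]
Letting $t\to0$, and using homogeneity and density, we get $\int\langle v_x,u\rangle\dd\mu(x)\le0$ for all $u\in T_{x^*}M$. In particular, $\iint\langle v_x,v_y\rangle\dd\mu\dd\mu\le0$. Lemma \ref{lem:ls}, with $w=\e u$, then gives
\[\e^2\|u\|^2+2\e\int\langle v_x,u\rangle\dd\mu(x)\ge0.\]
Dividing by $\e$ and letting $\e\to0$ yields the reverse inequality.\qed

\subsection*{Proof of Lemma \ref{lem:reg}}

A $2r$-separated subset of $K$ gives rise to disjoint sets $\{y:\|v_y-u\|<r\}$ of positive measure, so it is countable. Hence $K$ is separable. Its open subsets are countable unions of balls, so $x\mapsto v_x$ is Borel on $M_{\rm reg}$.

Let $u\in K$, and let $u^\circ$ be given by \ref{F3}. The function $\langle u,v_x\rangle+\langle u^\circ,v_x\rangle$ is non-negative, and has integral zero by Lemma \ref{lem:mean}. So it vanishes almost everywhere. By the definition of $K$, it vanishes along a sequence with $v_{x_j}\to u$. This gives $\langle u^\circ,u\rangle=-\|u\|^2$. Since $\|u^\circ\|\le\|u\|$, the two vectors are opposite, and $u\in\mathrm{Lin}_{x^*}$.

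For uniqueness, consider the pairs $(x,\sigma)$ where $\sigma\ne\gamma_x$ is a geodesic from $x^*$ to $x$. They form a Borel subset of a Polish space, whose projection $Q\subset M$ is analytic. By the Jankov--von Neumann selection theorem, there is a Borel choice $x\mapsto\sigma_x$ of such geodesics on a Borel set $Q'\subset Q$ with $\mu(Q\setminus Q')=0$.

Given a Borel set $E\subset Q'$, apply Lemma \ref{lem:mean} to $(\gamma_x)$, and to the family obtained by replacing $\gamma_x$ with $\sigma_x$ on $E$. Subtracting, we get
\[\int_E\big(\langle\dot\sigma_x,u\rangle-\langle v_x,u\rangle\big)\dd\mu(x)=0.\]
So for each $u$, we have $\langle\dot\sigma_x,u\rangle=\langle v_x,u\rangle$ almost everywhere on $Q'$. Since $K$ is separable, for almost every $x\in Q'$ this holds for all $u\in K$ at once. If such an $x$ belonged to $M_{\rm reg}$, the choice $u=v_x$ would give $\dot\sigma_x=v_x$, and hence $\sigma_x=\gamma_x$. This is excluded, so $\mu(Q\cap M_{\rm reg})=0$.\qed

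\subsection*{Proof of Lemma \ref{lem:diag}}

Put $\bar h:=\max h$. Let $\Omega$ be the set of sequences $(z_i,z_i')_{i\ge1}$ in $X\times X$ such that $h(z_i)+h(z_i')$ is non-increasing, $\sum_ih(z_i)\le\bar h$ and $\sum_ih(z_i')\le\bar h$. It is compact for the product topology.

On $\Omega$ we have $\rho(z_i),\rho(z_i')\le2C_0\bar h/i$. So the terms of index $i>n$ can be sent to $A$ at a cost $O(1/n)$, uniformly. It follows that the two maps $\Omega\to\mathcal D(X,h)$ giving the diagrams of $(z_i)$ and of $(z_i')$ are continuous.

Any matching can be turned into an element of $\Omega$ without increasing its cost. To do so, delete the pairs in $A\times A$, sort the others and, if they are finitely many, complete them with pairs $(a,a)$ where $a\in A$. Hence the two maps are onto, and $\mathcal D(X,h)$ is compact. The sublevel sets of $L$ are images of compact subsets of $\Omega$, so $L$ is lower semicontinuous. The cost is lower semicontinuous on $\Omega$, so optimal matchings exist.

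Join the pairs of an optimal matching by geodesics $\gamma_i$ of $X$. The function $L$ is affine in $t$ on the diagrams labelled by $(\gamma_i(t))$. These diagrams therefore belong to $\mathcal D(X,h)$, and they form a geodesic.

Next, take optimal matchings of a diagram $\sigma$ with three diagrams $\tau_1,\tau_2,\tau_3$. We put them on a common index set, by identifying the indices that carry the points of $\sigma$ and keeping all other indices distinct. At an index of the $j$-th matching where $\sigma$ has a label $a\in A$, we give the label $a$ to the two diagrams $\tau_l$ with $l\ne j$. The three costs are unchanged. Summing the inequality \ref{F4} of $X$ over the indices proves the same inequality for $\sigma,\tau_1,\tau_2,\tau_3$. Hence $\mathcal D(X,h)$ has non-negative curvature.

Finally, let $\Gamma$ be any geodesic of $\mathcal D(X,h)$. Its restrictions to $[0,2/3]$ and $[1/3,1]$ are the only shortest paths between their endpoints, so they are of the form constructed above. Thus $L\circ\Gamma$ is affine on these two overlapping intervals, and hence on $[0,1]$.\qed

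\subsection*{Proof of Proposition \ref{prop:lsc}}

We may assume that $f$ is integrable and that $\curv(M)\ge-1$. We single out $x^*$ by adding a Dirac mass, a device also used by \citet{HanLiu26}. Let $\mu':=(\mu+\delta_{x^*})/2$ and $V:=\mathcal V_{\mu'}$, so that
\[V(y)\ge V(x^*)+|y|^2/2,\qquad V(x^*)=\mathcal V^*_\mu/2.\]
The function $f$ is bounded below near $x^*$. By $\alpha$-convexity along geodesics issuing from $x^*$, it follows that $f(y)\ge-c(1+|y|^2)$ on $M$, for some constant $c$. So for large $n$ we can choose $y_n$ minimizing $f+nV$ up to an error $n^{-3}$. Comparing with the value at $x^*$ shows that $y_n\to x^*$.

Let $(\sigma_x)$ be a Borel family of geodesics from $y_n$ to $x$, and put $t:=n^{-2}$. Lemma \ref{lem:ls} gives $\iint\langle\dot\sigma_x,\dot\sigma_z\rangle\dd\mu'\dd\mu'\ge0$. With \ref{F1}, this implies
\[\int V(\sigma_x(t))\dd\mu'(x)\le V(y_n)+c't^2,\]
where $c'$ does not depend on $n$. By $\alpha$-convexity,
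\[\int f(\sigma_x(t))\dd\mu'(x)\le(1-t)f(y_n)+t\int f\dd\mu'-\frac\alpha2t(1-t)V(y_n).\]
We add $n$ times the first inequality to the second, use the choice of $y_n$, and divide by $t$. This gives
\[f(y_n)\le\int f\dd\mu'-\frac\alpha2(1-t)V(y_n)+\frac{c'+1}n.\]
Letting $n\to\infty$ and using lower semicontinuity at $x^*$, we obtain
\[f(x^*)\le\frac12f(x^*)+\frac12\int f\dd\mu-\frac\alpha4\mathcal V_\mu^*,\]
which is \eqref{eq:jensen}.\qed

\end{document}
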